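\documentclass[envcountreset]{llncs}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}{Conjecture}
\newenvironment{proofof}[1]{\begin{trivlist}
\item[\hskip \labelsep {\itshape Proof of #1.}]}{\qed\end{trivlist}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\erase}{\mathsf{erase}}
\newcommand{\blank}{\mathsf{blank}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Self-stabilizing uncoupled dynamics\\ under constant noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Uncoupled players who never make mistakes need only two periods of recall to reach a pure Nash equilibrium, when one exists, and to stay there. We ask what recall is worth when mistakes never stop. In every period, each player's intended action is independently replaced by a uniformly random one with a fixed probability $\delta\in(0,1)$, and the players recall only the last $r$ realized action profiles. We measure the long-run fraction of periods in which the intended profile is an equilibrium, in the worst game that has a pure equilibrium, as the number of players grows and the number of actions per player stays bounded. When $\delta$ is below a constant that depends only on the bound on actions, the optimal fraction tends to exactly $1-1/r$, for every $r$. For every $\delta$, the least recall that achieves a fraction $1-\gamma$ is $1/\gamma$, up to an additive constant independent of $\gamma$. The impossibility results hold for stochastic players, and the matching protocols are deterministic.
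\end{abstract}

\section{Introduction}
A self-stabilizing system recovers from any fault, provided that it is then left alone for long enough. Jaggard, Lutz, Schapira, and Wright~\cite{JLSW14} studied this property for \emph{uncoupled} game dynamics~\cite{HM03}, in which a player knows no payoffs but its own. The state of their system is the list of the last $r$ action profiles, and the goal is to reach a pure Nash equilibrium (PNE) from any state, whenever the game has one. Very little recall is needed. Two periods are enough for stochastic players~\cite{HM06}, and three are enough for deterministic ones~\cite{JLSW14}.

A large system, however, is never left alone. If each of $n$ players errs with probability $\delta$, then about $\delta n$ of them err in every period. Recovery, on the other hand, is a search that can take time exponential in $n$~\cite{HMan10}. In the 3-recall protocol of~\cite{JLSW14}, for instance, a single mistake at a unique PNE is read as an objection, and the players respond by touring the whole profile space. The usual remedy in the theory of learning is to fix the game and let $\delta$ tend to zero. This says nothing about a large population with a fixed error rate, where it is not evident that bounded recall can keep the players at equilibrium for any positive fraction of the time. We therefore ask:
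\begin{quotation}
\emph{If every player errs at a constant rate, how much of the time can many uncoupled players with $r$ periods of recall spend at equilibrium?}
\end{quotation}

\paragraph{Our results.}
We count the periods in which the \emph{intended} profile is a PNE, and the players recall only \emph{realized} profiles. The noise rate $\delta\in(0,1)$, the recall $r$, and a bound $K$ on the number of actions per player are fixed, and $n$ grows.

In Section~\ref{sec:3} we prove that for any uncoupled stationary dynamics, stochastic or not, there is a generic game with a unique PNE on which this fraction is at most $1-1/r+o(1)$ (Theorem~\ref{thm:upper}). In Section~\ref{sec:4} we show that the bound is attained. If $\delta$ is below a threshold $\delta_0(K)>0$, then deterministic dynamics achieve $1-1/r-o(1)$ on all games with a PNE (Theorem~\ref{thm:small}). For arbitrary $\delta$ there is a constant $D=D(K,\delta)$ such that deterministic dynamics achieve $1-1/(r-D)-o(1)$ for all $r>D$ (Theorem~\ref{thm:any}). So at every noise rate, the recall needed for a fraction $1-\gamma$ is $1/\gamma+O(1)$ (Corollary~\ref{cor:main}). Some loss at high noise is unavoidable: with two actions per player, the fraction tends to zero if $r$ is less than the reciprocal of the Shannon capacity of the noise (Theorem~\ref{thm:capacity}).

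The reason for the value $1-1/r$ is that equilibrium play is a poor record of the equilibrium. After $r$ consecutive periods of it, about $\delta^rn$ players have erred every time, and their equilibrium actions have vanished from the state. We show that it takes exponentially long to recover them. Conversely, one period in every $r$ can carry enough redundancy to repair the record, keep time, and run the search.

Our protocols are existence results. They stabilize within $O(rn^3|A|)$ periods with high probability, where $A$ is the profile space, but their decoding rules are not computationally efficient. We have not optimized $\delta_0$, which is very small, or $D$, which is large.

\paragraph{Related work.}
The closest results are the noiseless recall bounds of Hart and Mas-Colell~\cite{HM06} and of Jaggard et al.~\cite{JLSW14}, and our search is a noise-tolerant version of the cyclic search in~\cite{JLSW14}. Asynchronous schedules are treated in~\cite{JLSW17}. Johnston, Savery, Scott, and Tarbush~\cite{JSST} showed that one period of recall suffices, without noise, in almost all generic many-player games that have a PNE. Learning with small probabilities of mistakes or experiments has a large literature, e.g.,~\cite{Young93,Young09,BFL19}, and Akyol and Vasconcelos~\cite{AV26} consider learning over noisy links with repetition coding. We know of no earlier bounded-recall guarantee that covers all games with a PNE at a noise rate independent of $n$.

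Reliable computation and storage at a constant fault rate go back to von Neumann~\cite{vN56}, Taylor~\cite{Taylor68}, and G\'acs~\cite{Gacs86}. Gossner, Hern\'andez, and Neyman~\cite{GHN06} studied codes written in the actions of a repeated game. We borrow coding with side information from Slepian and Wolf~\cite{SW73}, and the use of an erase symbol on a channel with feedback from Ahlswede, Deppe, and Lebedev~\cite{ADL06}. Our hard games adapt the set-disjointness reduction of Hart and Mansour~\cite{HMan10}, and their analysis follows the information-theoretic method of Bar-Yossef et al.~\cite{BJKS04}.

\section{Preliminaries}

\paragraph{Games.}
There are $n\geq4$ players. Player $i$ has the action set $A_i=\{0,\dots,k_i-1\}$, where $2\leq k_i\leq K$, and $A=A_1\times\dots\times A_n$ is the \emph{profile space}. We write $d$ for Hamming distance. A \emph{game} is a tuple $U=(u_1,\dots,u_n)$ of functions $u_i:A\to\R$. Player $i$ is \emph{best-replying} at $a\in A$ if no change of $a_i$ alone increases $u_i$, and $a$ is a \emph{PNE} if this holds for all players. The game is \emph{generic} if best replies are always unique.

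\paragraph{Dynamics.}
In period $t=1,2,\dots$ the players choose an \emph{intended} profile $x^{(t)}$, and a \emph{realized} profile $y^{(t)}$ results. With probability $1-\delta$ we have $y^{(t)}_i=x^{(t)}_i$. With probability $\delta$ player $i$ \emph{trembles}, and $y^{(t)}_i$ is uniform on $A_i$. Trembles are independent across players and periods.

The \emph{state} at time $t$ is $(y^{(t-r)},\dots,y^{(t-1)})\in A^r$, and the state at time 1 is arbitrary. An \emph{$r$-recall stationary strategy} for player $i$ maps each state to a distribution on $A_i$, from which $x^{(t)}_i$ is drawn independently. The players have no other memory, not even of their own past intentions. A strategy is \emph{deterministic} if all its distributions are point masses. An \emph{uncoupled $r$-recall strategy mapping} $f$ assigns to each player $i$ such a strategy as a function of $u_i$ alone. The mapping itself may depend on $A$, $r$, and $\delta$.

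\paragraph{Convergence.}
Any state can follow any other after $r$ periods, so the states form an irreducible aperiodic Markov chain. Let $\varphi(f,U)$ be the stationary probability that $x^{(t)}$ is a PNE of $U$. From every initial state, this is almost surely the long-run fraction of such periods. Define
\[\Phi(A,r,\delta)=\sup_f\,\inf_U\,\varphi(f,U),\]
where $f$ ranges over uncoupled $r$-recall strategy mappings and $U$ over games on $A$ that have a PNE. Throughout, $o(1)$ and ``large $n$'' refer to $n\to\infty$ with $K$, $r$, and $\delta$ fixed, uniformly in $A$ and $U$.

One might prefer equilibria of the game in which trembles are anticipated, with payoffs $\tilde u_i(x)=\E[u_i(y)\mid x]$. This gives the same $\Phi$. Indeed, player $i$ can compute $\tilde u_i$ alone, and $u_i\mapsto\tilde u_i$ is a bijection because each player's noise matrix is invertible.

\section{Stochastic uncoupled dynamics}\label{sec:3}

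We first show that even stochastic players must give up one period in $r$.

\begin{thm}\label{thm:upper}
Let $r\geq1$ and $\delta\in(0,1)$. For every uncoupled $r$-recall strategy mapping $f$ on $A$, there is a generic game $U$ with a unique PNE such that
\[\varphi(f,U)\leq 1-\frac1r+201\,n^2(\ln K)\,e^{-(n-2)\delta^r/6}.\]
\end{thm}

The game is drawn from the following family. Let $m=n-2$, and let $Q$ be the set of profiles $(q_1,\dots,q_m,0,0)\in\{0,1\}^n$ of even weight, so that $|Q|=2^{m-1}$. Given bits $z=(z_{i,q})_{i\leq m,\,q\in Q}$, the game $U(z)$ pays a player 1 for the reply to $a\in A$ specified below, and 0 for every other action.
\begin{itemize}
\item Let $i\leq m$. If the actions $a_j$ with $j\leq m$ and $j\neq i$ are all binary, then exactly one $q\in Q$ agrees with them. The reply is $q_i$ if $z_{i,q}=1$ and $1-q_i$ if $z_{i,q}=0$. If they are not all binary, the reply is 0.
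\item If $(a_1,\dots,a_m,0,0)\in Q$, then the last two players both reply 0. Otherwise player $n-1$ replies $\min\{a_n,1\}$ and player $n$ replies $1-\min\{a_{n-1},1\}$.
\end{itemize}
This game is generic. The payoffs of player $i\leq m$ depend only on the row $z_i=(z_{i,q})_{q\in Q}$, and those of the last two players do not depend on $z$. The PNE are exactly the $q\in Q$ with $z_{i,q}=1$ for all $i\leq m$.

Let $\Pr_0$ denote probability when the bits are independent and uniform. Let $\Pr_q$ be $\Pr_0$ conditioned on $q$ being a PNE. Under $\Pr_q$, the PNE is unique with probability at least $1-|Q|2^{-m}=1/2$.

The next lemma says that, from a given state and in a short time, the players can do no better than to try a short list of guesses. It is proved in the appendix.

\begin{lem}\label{lem:list}
Fix an uncoupled $r$-recall strategy mapping, an initial state, and $j\geq1$. When the game $U(z)$ is played,
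\[\sum_{q\in Q}{\Pr}_q\big(x^{(j)}=q\big)\leq 50\,j\,n^2\ln K.\]
\end{lem}

\begin{proofof}{Theorem~\ref{thm:upper}}
Suppose that $U(z)$ has the unique PNE $q$, and consider the stationary process, indexed by all integers. Let $E_t$ be the event $x^{(t)}=q$, and let $G_t=E_{t-r+1}\cap\dots\cap E_t$. At most $r-1$ of the events $E_{1-r},\dots,E_0$ occur unless $G_0$ does, so
\begin{equation}\label{eq:count}
r\,\varphi(f,U(z))\leq r-1+\Pr(G_0).
\end{equation}
For $s<t$ we have $G_s\cap G_t\subseteq G_s\cap E_t$. Bonferroni's inequality for $G_1,\dots,G_J$ and stationarity therefore give, for every $J\geq1$,
\begin{equation}\label{eq:bonf}
\Pr(G_0)\leq\frac1J+\sum_{j=1}^{J-1}\Pr(G_0\cap E_j).
\end{equation}

Let $\nu(w\mid q)$ be the probability that intending $q$ for $r$ periods produces the realized profiles $w\in A^r$. Conditioning period by period shows that the probability that $G_0$ occurs and the state at time 1 is $w$ is at most $\nu(w\mid q)$. Later play depends on the past only through $w$. Hence
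\[\Pr(G_0\cap E_j)\leq B_j(q,z):=\sum_{w\in A^r}\nu(w\mid q)\Pr\big(x^{(j)}=q\bigm| z,\text{ initial state }w\big).\]
The stationary distribution no longer appears on the right, and $B_j(q,z)$ is defined for all $q$ and $z$.

Now draw $q$ uniformly from $Q$ and $z$ from $\Pr_q$. Applying Lemma~\ref{lem:list} to each $w$,
\[\E B_j\leq 50\,j\,n^2(\ln K)\,2^{1-m}\sum_{w}\max_{q\in Q}\nu(w\mid q).\]
The distribution $\nu(\cdot\mid q)$ is a product of distributions $\nu_i(\cdot\mid q_i)$ on $A_i^r$, each of which gives every point mass at least $(\delta/k_i)^r$. Thus
\[\sum_{v\in A_i^r}\max_{b\in\{0,1\}}\nu_i(v\mid b)=2-\sum_{v\in A_i^r}\min_{b\in\{0,1\}}\nu_i(v\mid b)\leq2-\delta^r.\]
The last two players contribute factors of 1, so $\sum_w\max_q\nu(w\mid q)\leq(2-\delta^r)^m$. With $X=e^{m\delta^r/6}$, this gives $\E B_j\leq100\,j\,n^2(\ln K)X^{-3}$.

Conditioning on uniqueness of the PNE at most doubles these expectations. Taking $J=\lceil X\rceil$, we obtain a game with a unique PNE for which
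\[\sum_{j=1}^{J-1}B_j\leq100\,J(J-1)\,n^2(\ln K)X^{-3}\leq200\,n^2(\ln K)X^{-1}.\]
The theorem follows from \eqref{eq:count} and \eqref{eq:bonf}.
\end{proofof}

If the noise is strong enough, then the state cannot hold an equilibrium however it is encoded. Let $H$ be the binary entropy function, in bits.

\begin{thm}\label{thm:capacity}
If $r\,(1-H(\delta/2))<1$, then $\Phi(\{0,1\}^n,r,\delta)\to0$ as $n\to\infty$.
\end{thm}
\begin{proof}
Each action is flipped with probability $\alpha=\delta/2<1/2$. Choose $\xi\in(0,\alpha)$ so small that $h=H(\alpha)-\xi\log_2\frac{1-\alpha}{\alpha}$ satisfies $r(1-h)<1$. With probability $1-o(1)$, each of the $r$ periods before time 1 in the stationary process has at least $(\alpha-\xi)n$ flips. Any particular pattern of that many flips has probability at most $2^{-hn}$. So in any game, the probability that there are this many flips in each period and the state is $w$ is at most $2^{-hnr}$. If $q$ is the unique PNE of $U(z)$, then
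\[\varphi(f,U(z))\leq o(1)+2^{-hnr}\sum_w\Pr\big(x^{(1)}=q\bigm| z,\text{ initial state }w\big).\]
Draw $q$ and $z$ as before. By Lemma~\ref{lem:list}, the last term has expectation at most $50n^2\,2^{(1-h)nr}\,2^{3-n}=o(1)$, and conditioning on uniqueness at most doubles this.\qed
\end{proof}

\section{Deterministic uncoupled dynamics}\label{sec:4}

We give two protocols. They run the same search and differ in how they store its progress. Both are analyzed over $N=(2K)^n$ periods. If from every initial state the expected fraction of these periods in which a PNE is intended is at least $\lambda$, then starting from the stationary distribution shows that $\varphi\geq\lambda$.

\subsection{A search with noisy votes}

Fix a cyclic permutation $\sigma$ of $A$ with $d(a,\sigma(a))=1$ for all $a$, that is, a Hamiltonian cycle of the Hamming graph. A \emph{search state} is a tuple $\theta=(p,i,\ell,c)$. It consists of a \emph{candidate} $p=p(\theta)\in A$, a player $i$ called the \emph{speaker}, and counters $0\leq c\leq\ell<n^2$. There are at most $n^5$ search states per candidate.

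In one \emph{step} of the search, the speaker \emph{votes}: it intends $p_i$ if it is best-replying at $p$, and $p_i+1\bmod k_i$ otherwise. The \emph{outcome} $v$ is 1 if its realized action is $p_i$, and 0 otherwise. The search state $\nxt(\theta,v)$ is obtained by adding 1 to $\ell$ and $v$ to $c$. When $\ell$ reaches $n^2$, a \emph{test} is complete. If $c\geq(\delta/k_i+(1-\delta)/2)n^2$, then the test is passed and the next player in cyclic order becomes the speaker. Otherwise the candidate becomes $\sigma(p)$. In both cases the counters are reset to zero.

Votes are the only place where our protocols consult payoffs, so both protocols are uncoupled. Notice also that when the candidate is a PNE, a vote is not a deviation from it.

\begin{lem}\label{lem:search}
Let $U$ have a PNE. Suppose that, from some stopping time on, the players perform at most $N$ consecutive steps of the search, beginning at any search state, and that whether a vote is cast in a period is determined by the earlier periods. Except with probability $o(1)$, all search states reached after $n^3|A|$ or more steps have the same candidate, and it is a PNE.
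\end{lem}

This lemma and the other lemmas of this section are proved in the appendix.

\subsection{Small noise}

\begin{thm}\label{thm:small}
For every $K$ there is a $\delta_0>0$ with the following property. For all $\delta\in(0,\delta_0]$ and $r\geq2$, there is a deterministic uncoupled $r$-recall strategy mapping $f$ on $A$ such that $\varphi(f,U)\geq1-1/r-o(1)$ for every game $U$ that has a PNE.
\end{thm}

The players alternate between $r-1$ periods of the candidate and one period of a \emph{check profile} $\chi(\theta)$. The noisy candidate locates $\theta$ approximately, and the check profile then identifies it. Since any profile may be the candidate, the players must also be able to tell which period is which, even when $r=2$. The following lemma provides for both needs.

\begin{lem}\label{lem:check}
For every $K$ there is a $\beta\in(0,1/25)$ such that, for large $n$, there are profiles $\chi(\theta)\in\{0,1\}^n$ with these properties for all search states $\theta,\theta'$.
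\begin{enumerate}
\item $d(\chi(\theta),p(\theta'))+d(p(\theta),\chi(\theta'))\geq2\lfloor n/4\rfloor$.
\item If $\theta\neq\theta'$ and $d(p(\theta),p(\theta'))\leq3\beta n$, then $d(\chi(\theta),\chi(\theta'))\geq n/8$.
\end{enumerate}
\end{lem}

\begin{proofof}{Theorem~\ref{thm:small}}
Let $n$ be large. For a search state $\theta$, a position $j\in\{1,\dots,r\}$, and a profile $a$ with $d(a,p(\theta))\leq1$, define the \emph{template}
\[[a,\theta,j]=\big(\underbrace{a,\dots,a}_{j-1},\ \chi(\theta),\ \underbrace{p(\theta),\dots,p(\theta)}_{r-j}\big)\in A^r.\]
A state \emph{fits} a template if they are within distance $\beta n$ in every position.

Suppose that a state fits both $[a,\theta,j]$ and $[a',\theta',j']$. Then $[p(\theta),\theta,j]$ and $[p(\theta'),\theta',j']$ are within distance $2\beta n+2\leq3\beta n$ in every position. If $j\neq j'$, then positions $j$ and $j'$ contradict part 1 of Lemma~\ref{lem:check}. So $j=j'$. Any other position now gives $d(p(\theta),p(\theta'))\leq3\beta n$, and position $j$ gives $d(\chi(\theta),\chi(\theta'))<n/8$. By part 2, $\theta=\theta'$. Thus the following strategies are well defined.
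\begin{itemize}
\item \emph{hold}: If the state fits $[a,\theta,j]$ with $j>1$, then the players intend $p(\theta)$, except that the speaker votes if $j=r$.
\item \emph{check}: If it fits $[a,\theta,1]$, then they read the outcome $v$ from position 2 of the state and intend $\chi(\nxt(\theta,v))$.
\item \emph{restart}: Otherwise they use a template $w$ fixed in advance. They find the largest $h\in\{0,\dots,r-1\}$ such that the last $h$ realized profiles are within distance $\beta n$ of $w_1,\dots,w_h$, respectively, and they intend $w_{h+1}$.
\end{itemize}

Let $\delta_0=(8K)^{-2/\beta}$. The probability that more than $\beta n/2$ players tremble in a given period is at most $2^n\delta^{\beta n/2}\leq(4K)^{-n}$. So except with probability $2^{-n}$, this happens in none of the first $N$ periods. Consider such a run.

Each restart period either increases $h$ or produces a state that fits a template, so some template is fitted within $r$ periods. If the state fits $[a,\theta,j]$ with $j>1$, then the next state fits $[a,\theta,j-1]$. If it fits $[a,\theta,1]$, then the next state fits $[p(\theta),\nxt(\theta,v),r]$. Hence within $2r$ periods the players begin to perform one step of the search every $r$ periods. By Lemma~\ref{lem:search}, except with probability $o(1)$, the candidate is a fixed PNE after $O(rn^3|A|)=o(N)$ periods. From then until period $N$, that PNE is intended in $r-1$ of every $r$ periods.
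\end{proofof}

\subsection{Arbitrary noise}

At higher noise rates a check profile is still misread only with exponentially small probability, but the exponent may be too small for the players to finish their search. Repeating each check profile would solve this problem, at the price of multiplying the time spent out of equilibrium. We use the public nature of the noise instead. The players see how each message came out, and they spend additional periods only when it came out wrong.

\begin{thm}\label{thm:any}
For every $K$ and $\delta\in(0,1)$ there is an integer $D$ with the following property. For all $r>D$, there is a deterministic uncoupled $r$-recall strategy mapping $f$ on $A$ such that $\varphi(f,U)\geq1-1/(r-D)-o(1)$ for every game $U$ that has a PNE.
\end{thm}

We need two lemmas. The first provides messages that can be distinguished from each other and from all play near a known profile $a$. Let $\varepsilon=(1-\delta)/16$, and fix a search state $\theta_0$. Given $\eta>0$, the set of \emph{messages} at $a\in A$ is
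\[M(a)=\{\erase,\theta_0\}\cup\{\theta:d(p(\theta),a)\leq\eta n\}.\]

\begin{lem}\label{lem:code}
There is an $\eta=\eta(K,\delta)>0$ such that, for large $n$ and every $a\in A$, there are maps $g_a:M(a)\to A$ and $\mathrm{dec}_a:A\to M(a)\cup\{\blank\}$ with the following property. For every intended profile $x$, with probability at least $1-e^{-\varepsilon^2n}$ the realized profile $y$ satisfies both of these implications.
\begin{enumerate}
\item If $\kappa\in M(a)$ and $d(x,g_a(\kappa))\leq1$, then $\mathrm{dec}_a(y)=\kappa$.
\item If $d(x,a)\leq\eta n+1$, then $\mathrm{dec}_a(y)=\blank$.
\end{enumerate}
\end{lem}

The second says that a suitable $a$ can be read from recent play, provided that messages are infrequent.

\begin{lem}\label{lem:plural}
Let $\eta>0$ and $F>12/(1-\delta)$. There is an integer $W\geq2F^2$, independent of $n$, such that in any given $W$ consecutive periods the following holds except with probability $(4K)^{-n}$. For all but at most $\eta n/2$ players, if the player intends the same action in all but at most $3W/F$ of these periods, then that action is its unique most frequent realized action in them.
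\end{lem}

\begin{proofof}{Theorem~\ref{thm:any}}
Take $\eta$ from Lemma~\ref{lem:code}, an integer
\[F\geq\max\{13/(1-\delta),\ \varepsilon^{-2}\ln(4K)\},\]
and $W$ from Lemma~\ref{lem:plural}. Let $D=3W+5F^2$ and $T=r-W-5F^2$. Then $T>2W$ and $T>r-D$. We will achieve the fraction $1-1/T-o(1)$.

\medskip\noindent\emph{Reading the state.}
The \emph{reference} $\wh y^{(t)}$ lists each player's most frequent realized action in periods $t-W,\dots,t-1$, with ties going to the smallest action. The \emph{symbol} of period $t$ is $\mathrm{dec}_a(y^{(t)})$ for $a=\wh y^{(t)}$. To \emph{write} $\kappa$ in period $t$ is to intend $g_a(\kappa)$ for this $a$. At time $t$ the players can compute the symbols of periods $t-r+W,\dots,t-1$, which we call \emph{visible}. A period's symbol does not depend on when it is computed.

A \emph{record} is a period $s$ whose symbol is a search state. It is \emph{cancelled} if one of the periods $s+1,\dots,s+2F$ has the symbol $\erase$. It is \emph{pending} at times $s+1,\dots,s+2F$ as long as it has not been cancelled. If it is never cancelled, it becomes \emph{confirmed} at time $s+2F+1$. The \emph{anchor} is the latest visible confirmed record, if there is one.

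Suppose that the anchor is $\tau$ and has the symbol $\theta$. Its vote is cast in period $\tau+2F+1$, and once the outcome $v$ is known we let $\theta^+=\nxt(\theta,v)$. Its \emph{slots} are the periods $\tau+T+5Fh$ for $h=0,\dots,F-1$. A pending record is \emph{proper} if it is a slot and its symbol is $\theta^+$. Otherwise it is \emph{improper}.

\medskip\noindent\emph{The strategies.}
If there is an anchor $\tau$ with symbol $\theta$ at time $t$, then the players follow the first applicable rule below.
\begin{itemize}
\item \emph{erase}: If some improper pending record $s$ has $t-s>F$, write $\erase$.
\item \emph{check}: If $t$ is a slot and $\theta^+\in M(\wh y^{(t)})$, write $\theta^+$.
\item \emph{hold}: Intend $p(\theta)$.
\end{itemize}
In period $\tau+2F+1$, the speaker replaces its own prescribed action by its vote. If there is no anchor, then the players write $\theta_0$ when none of the last $5F$ periods has the symbol $\theta_0$, and they intend $p(\theta_0)$ otherwise.

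\medskip\noindent\emph{A likely event.}
Call period $t$ a \emph{fault} if one of the implications in Lemma~\ref{lem:code} fails for $a=\wh y^{(t)}$. Given any past, this has probability at most $e^{-\varepsilon^2n}$. With probability $1-o(1)$, the first $N$ periods satisfy the following.
\begin{enumerate}
\item[(i)] None of the first $3r$ periods is a fault.
\item[(ii)] Any $r$ consecutive periods contain fewer than $F$ faults.
\item[(iii)] Any $W$ consecutive periods satisfy the conclusion of Lemma~\ref{lem:plural}.
\end{enumerate}
Indeed, (ii) fails with probability at most $N2^re^{-F\varepsilon^2n}\leq2^{r-n}$, and (iii) fails with probability at most $2^{-n}$. Consider a run that satisfies (i)--(iii).

\medskip\noindent\emph{Leaving the initial state.}
We claim that some record becomes confirmed at a time in $\{1,\dots,3r\}$. If not, then there is no anchor at times $r,\dots,3r$. During that interval every write of $\theta_0$ produces the symbol $\theta_0$, by (i), so these writes are more than $5F$ periods apart. In all other periods the players intend $p(\theta_0)$. By (iii), the reference is within distance $\eta n/2$ of $p(\theta_0)$ at times $r+W,\dots,3r$, so those of these periods that have no write are blank. Then $\theta_0$ is written in one of the periods $r+W,\dots,r+W+5F$ and is followed by $2F$ blanks. It becomes confirmed by time $r+W+7F+1\leq3r$, a contradiction. Let $t_0\leq3r$ be the first positive time at which a record becomes confirmed.

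\medskip\noindent\emph{The invariant.}
We prove the following together, by induction on time from $t_0$ to $N$.
\begin{enumerate}
\item[(a)] Every record that becomes confirmed after $t_0$ was proper for the anchor that it replaces. In particular, consecutive anchors are at least $T$ periods apart.
\item[(b)] From time $t_0+W$ on, the reference is within distance $\eta n-1$ of the anchor's candidate.
\item[(c)] Every anchor $\tau$ is replaced by time $\tau+T+5F^2=\tau+r-W$. It is visible until then, so there is always an anchor.
\end{enumerate}

For (a), first suppose that the anchor changes after $t_0$, to $\tau$ say, while a record $s$ is pending. Then $\tau<s\leq\tau+2F$, and $\tau$ is a slot of the old anchor. So $s$ is a slot of neither anchor. It follows that, from $t_0$ on, a pending record never changes between proper and improper. Now suppose that an improper record $s$ becomes confirmed after $t_0$. Then $\erase$ was written in every period from $\max\{t_0,s+F+1\}$ through $s+2F$, and each of these periods was a fault. Either there are $F$ of them, contrary to (ii), or they include $t_0$, contrary to (i).

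For (b), consider the $W$ periods before time $t$. Check periods are at least $5F$ apart. An erase period that is not a fault cancels all pending records, so such periods are more than $F$ apart. Fewer than $F$ erase periods are faults. Hence the number of writes is at most $F+2+2W/F\leq3W/F$. Since $T>W$, at most one record becomes the anchor at times $t-W,\dots,t$. So in the hold periods every player intends its action in the candidate of time $t$, with at most two exceptions: a voter, and a player whose action in the candidate has changed. By (iii), the reference is within distance $\eta n/2+2\leq\eta n-1$ of that candidate.

For (c), associate with each slot $s$ of $\tau$ the interval $[s-2F,s+2F]$. These $F$ intervals are disjoint and lie within $r$ consecutive periods, so by (ii) one of them has no fault. They all begin after $t_0+W$, since $\tau\geq t_0-2F-1$ and $T>2W$. Suppose that $\tau$ is still the anchor at a slot $s$ whose interval has no fault. By (b), the $2F$ periods before $s$ have the symbols $\blank$ or $\erase$, so nothing is pending at time $s$. Also $\theta^+\in M(\wh y^{(s)})$, by (b). The players therefore write $\theta^+$, and $s$ is a proper record. The next $2F$ periods are blank hold periods, and $s$ becomes confirmed at time $s+2F+1\leq\tau+T+5F^2$. This completes the induction.

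\medskip\noindent\emph{Counting.}
By (a) and (c), consecutive anchors are consecutive steps of the search, and each step takes at most $r$ periods. Apply Lemma~\ref{lem:search} to these steps, stopping if (i), (ii), or (iii) is ever violated. Except with probability $o(1)$, the candidate is a fixed PNE after $O(rn^3|A|)=o(N)$ periods. From then until period $N$, that PNE is intended in every hold period.

It remains to count the writes in this stretch. At most $N/T+1$ check periods are first slots. By the proof of (c), a later slot is used only if the interval of the preceding slot contains a fault. By (b), every improper record is a fault, and it causes at most $F$ erase periods. So there are at most $N/T+1+(F+1)Z$ writes, where $Z$ is the number of faults in the first $N$ periods. Since $\E Z\leq Ne^{-\varepsilon^2n}$, we conclude that $\varphi(f,U)\geq1-1/T-o(1)$.
\end{proofof}

Theorems~\ref{thm:upper}, \ref{thm:small}, and \ref{thm:any} together answer the question of the introduction.

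\begin{cor}\label{cor:main}
Fix $K$ and $\delta\in(0,1)$, and for each $n$ let $A^{[n]}$ be an $n$-player profile space with between 2 and $K$ actions per player. For $\gamma\in(0,1)$, let $R(\gamma)$ be the least $r$ such that $\liminf_n\Phi(A^{[n]},r,\delta)\geq1-\gamma$. Then
\[\lceil1/\gamma\rceil\leq R(\gamma)\leq\lceil1/\gamma\rceil+D(K,\delta).\]
If $\delta\leq\delta_0(K)$, then $R(\gamma)=\lceil1/\gamma\rceil$, and for every $r\geq1$,
\[\lim_{n\to\infty}\Phi(A^{[n]},r,\delta)=1-\frac1r.\]
The same statements hold if only deterministic strategies are allowed.
\end{cor}

\section{Future Directions}\label{sec:5}
For $\delta>\delta_0$ we have determined the necessary recall only up to an additive constant. Theorem~\ref{thm:capacity} shows that the formula $1-1/r$ can fail at high noise when $r$ is small. We expect that it fails only then.
\begin{conj}
For every $K$ and $\delta\in(0,1)$ there is an $r_0$ such that $\Phi(A^{[n]},r,\delta)\to1-1/r$ for all $r\geq r_0$.
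\end{conj}
Both of our protocols rely on all players seeing the same realized profiles. It would be interesting to know what recall is worth when observations are private and noisy, or when each player sees only its neighbors in a network. The corresponding question for mixed equilibria is also open.

\appendix
\setcounter{secnumdepth}{0}
\section{Appendix}

\begin{proofof}{Lemma~\ref{lem:list}}
Let $\Pi=(x^{(1)},y^{(1)},\dots,y^{(j-1)},x^{(j)})$ be the transcript. Expectations and mutual information are taken under $\Pr_0$, with natural logarithms. By uncoupledness, the probability of a given transcript, as a function of $z$, is a product of factors that each depend on at most one row $z_i$. So the rows remain independent given $\Pi$. Let
\[e_{i,q}=2\,{\Pr}_0(z_{i,q}=1\mid\Pi)-1.\]
Then $\E e_{i,q}=0$, and by Bayes' rule the likelihood ratio of the transcript is
\[L_q:=\frac{\Pr_q(\Pi)}{\Pr_0(\Pi)}=\prod_{i=1}^m(1+e_{i,q}).\]

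Given $x^{(t)}$ and the past, $y^{(t)}$ is independent of $z$. The chain rule therefore gives $I(z;\Pi)\leq j\ln|A|$. By Pinsker's inequality and the independence of the bits,
\begin{equation}\label{eq:info}
\sum_{i,q}\E e_{i,q}^2\leq2\sum_{i,q}I(z_{i,q};\Pi)\leq2I(z;\Pi)\leq2j\ln|A|.
\end{equation}

Fix $q$ and let $S=\sum_i|e_{i,q}|$. We claim that
\[\sqrt{L_q}\geq1+\frac12\sum_ie_{i,q}-6S^2.\]
If $S\leq1/2$, this follows from $\ln(1+u)\geq u-u^2$ for $|u|\leq1/2$ and $\exp(u)\geq1+u$. If $S>1/2$, then the right side is at most $1+S/2-6S^2<0$. Since $\E L_q=1$, the claim and the Cauchy--Schwarz inequality give
\[\E\big(\sqrt{L_q}-1\big)^2=2-2\,\E\sqrt{L_q}\leq12\,\E S^2\leq12m\sum_i\E e_{i,q}^2.\]
Finally, $L_q\leq2+2(\sqrt{L_q}-1)^2$, so
\[{\Pr}_q\big(x^{(j)}=q\big)=\E\big[L_q\mathbf 1\{x^{(j)}=q\}\big]\leq2\,{\Pr}_0\big(x^{(j)}=q\big)+24m\sum_i\E e_{i,q}^2.\]
By \eqref{eq:info}, the sum over $q$ is at most $2+48\,mj\ln|A|\leq50\,jn^2\ln K$.
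\end{proofof}

\begin{proofof}{Lemma~\ref{lem:search}}
If the players stop early, continue the search up to $N$ steps using independent auxiliary trembles. Given the past, a vote has the outcome 1 with probability $\delta/k_i+1-\delta$ if the speaker $i$ is best-replying, and with probability $\delta/k_i$ if it is not. Call a test correct if it is passed exactly when the speaker is best-replying. By Hoeffding's inequality, a test that begins with zero counters is incorrect with probability at most $e^{-(1-\delta)^2n^2/2}$. So all tests after the first are correct, except with probability $Ne^{-(1-\delta)^2n^2/2}=o(1)$.

Under correct tests, a PNE is never abandoned, and any other candidate is abandoned within $n$ tests. Since $\sigma$ is cyclic, the search settles on a PNE within $1+n(|A|-1)\leq n|A|$ tests, each of at most $n^2$ steps.
\end{proofof}

The next two proofs use two standard estimates. A ball of radius $\lambda n$ in $A$, for $\lambda\leq1/2$, has at most $(2^{H(\lambda)}K^\lambda)^n$ points. A ball of radius $n'/4$ in $\{0,1\}^{n'}$ contains at most a fraction $e^{-n'/8}$ of that cube.

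\begin{proofof}{Lemma~\ref{lem:check}}
Let $b=\lfloor n/4\rfloor$. For $a\in A$, let $\pi(a)=(\min\{a_i,1\})_{i\leq2b}$. This map does not increase distances. For $u,v\in\{0,1\}^b$, let $\psi(u,v)=(v,\bar u)$, where $\bar u$ is the bitwise complement of $u$. Then $\psi$ is an isometry of $\{0,1\}^{2b}$, and $\psi^2$ complements every bit. Let the first $2b$ coordinates of $\chi(\theta)$ be $\psi(\pi(p(\theta)))$. With $w=\pi(p(\theta))$ and $w'=\pi(p(\theta'))$, the sum in part 1 is at least
\[d(\psi w,w')+d(w,\psi w')=d(\psi^2w,\psi w')+d(\psi w',w)\geq d(\psi^2w,w)=2b.\]

For part 2, choose $\beta<1/25$ so small that balls of radius $3\beta n$ in $A$ have at most $e^{n/20}$ points. Assign the remaining $n'=n-2b\geq n/2$ coordinates greedily, one search state at a time. Each search state must be kept at distance at least $n/8$ from at most $n^5e^{n/20}$ others. Since $n/8\leq n'/4$, each of these excludes at most a fraction $e^{-n/16}$ of the choices. For large $n$, a choice always remains.
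\end{proofof}

\begin{proofof}{Lemma~\ref{lem:code}}
Choose $\eta<1/10$ so small that balls of radius $\eta n$ in $A$ have at most $e^{\varepsilon^2n/2}$ points. Then $|M(a)|\leq n^5e^{\varepsilon^2n/2}+2$, which is less than $e^{n/8}-1$ for large $n$. So we can greedily choose profiles $g_a(\kappa)\in\{0,1\}^n$ at distance at least $n/4$ from each other and from $a$.

Let $\mu=\delta\sum_i(1-1/k_i)$, and say that $y$ \emph{matches} $g$ if $d(y,g)\leq\mu+\varepsilon n$. Let $\mathrm{dec}_a(y)$ be the first $\kappa$, in a fixed order, such that $y$ matches $g_a(\kappa)$, and let it be $\blank$ if there is none.

Given $x$, the distance $d(y,g)$ is a sum of $n$ independent indicators, with mean $\mu+(1-\delta)d(x,g)$. We apply Hoeffding's inequality. If $d(x,g)\leq1$, then $y$ fails to match $g$ with probability at most $e^{-2(\varepsilon n-1)^2/n}$. If $d(x,g)\geq n/8$, then the mean is at least $\mu+2\varepsilon n$, and $y$ matches $g$ with probability at most $e^{-2\varepsilon^2n}$. For large $n$, the probability that either error occurs for any codeword is at most $e^{-\varepsilon^2n}$.

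Under the hypothesis of part 1, every codeword other than $g_a(\kappa)$ is at distance at least $n/4-1\geq n/8$ from $x$. Under the hypothesis of part 2, every codeword is at distance at least $n/4-\eta n-1\geq n/8$ from $x$. So both implications hold when no error occurs.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:plural}}
Sample in advance whether each player trembles in each of the $W$ periods, and which action a tremble would produce. Call player $i$ \emph{reliable} if, for every $b\in A_i$, intending $b$ throughout would make $b$ occur at least $(1-\delta)W/2$ more times than each other action. The expected lead is $(1-\delta)W$, so by Hoeffding's inequality a player is unreliable with probability at most $\lambda=K^2e^{-(1-\delta)^2W/8}$. These events are independent across players. Choose $W\geq2F^2$ so large that $2\lambda^{\eta/2}\leq1/(4K)$. Then the probability that more than $\eta n/2$ players are unreliable is at most $2^n\lambda^{\eta n/2}\leq(4K)^{-n}$.

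Changing a reliable player's intentions in at most $3W/F$ periods, in any way, reduces the lead of $b$ by at most $6W/F<(1-\delta)W/2$. So $b$ remains its unique most frequent realized action.
\end{proofof}

\end{document}
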